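# The Sample Complexity of the Static Probabilistic Lot-Sizing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scenarios the deterministic equivalent of the static probabilistic lot-sizing problem needs before its solutions attain the intended service level. Existing bounds are linear in the number of periods $n$. We prove that, for independent and identically distributed demands, about $\log n/(\epsilon\eta^3)$ scenarios ensure that every plan feasible at risk level $\epsilon$ has true stockout probability at most $(1+\eta)\epsilon$. The bound holds with the same constant for every demand distribution. For long horizons it is tight up to lower-order logarithmic factors, even if only optimal plans are considered. The worst-case error in the service level then decays as the cube root of the sample size, rather than the square root. The proof rests on a structural result: for any plan, about $\log n/\eta^2$ periods detect all but a fraction $\eta$ of the stockout probability.

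## 1. Introduction

The static probabilistic lot-sizing (SPLS) problem asks for a cheapest production plan for $n$ periods, fixed before any demand is seen, that meets all demands on time with probability at least $1-\epsilon$. It is usually solved by drawing $m$ scenarios and allowing $k=\lfloor m\epsilon\rfloor$ of them to be violated. This paper studies how large $m$ must be.

Beraldi and Ruszczyński (2002) solve a version of SPLS by branch-and-bound, and Küçükyavuz (2012) applies mixing inequalities to it. Liu and Küçükyavuz (2016) combine mixing and $(\ell,S)$ inequalities, and they express the holding cost with $n(k+1)$ constraints. Their experiments use up to 30,000 scenarios of independent and identically distributed (i.i.d.) demands. Zhang et al. (2023) give further inequalities and formulations. These polyhedral results take the scenario set as given, and the sizes of the formulations depend on $m$ and $k$.

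Luedtke and Ahmed (2008) and Campi and Garatti (2011) bound the sample size for general classes of chance-constrained programs. Their bounds grow at least linearly with the dimension. For SPLS, the stockout events form a class of Vapnik–Chervonenkis dimension at most $n$. By Li et al. (2001), a sample of size

$$
O\!\left(\frac{n\ln(e/\epsilon)+\ln(1/\beta)}{\epsilon\eta^2}\right) \tag{1}
$$

therefore guarantees risk at most $(1+\eta)\epsilon$ with confidence $1-\beta$. Schildbach et al. (2013) and Zhang et al. (2015) improve the bounds for convex programs with structured constraints. However, no bound that is valid for all joint demand distributions can be sublinear in $n$ for SPLS (Example 1).

The closest work in inventory theory is by Xie et al. (2024), who obtain sample bounds that are constant or logarithmic in the horizon for base-stock and $(s,S)$ policies. They control the cost averaged over the periods, whereas a joint chance constraint concerns the worst period. De et al. (2024) approximate intersections of halfspaces by few halfspaces, which is the closest counterpart of our structural result. Their theorem is for Gaussian measure, and the number of halfspaces is doubly exponential in the inverse error. For Brownian motion and a flat barrier, monitoring at $K$ equally spaced times causes an error of order $K^{-1/2}$ (Broadie et al., 1997).

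We obtain the order $K^{-1/2}$, up to logarithms, for every random walk and every boundary, with suitably chosen monitoring times (Section 3). In Section 4 we deduce our main result: for i.i.d. demands, and up to lower-order logarithms, the factor $n$ in (1) can be replaced by $\min\{\eta^{-1}\log n,\sqrt{n\log n}\}$. To our knowledge, this is the first a priori bound for this formulation that is sublinear in the horizon. Section 5 gives a matching lower bound for long horizons. Our constants are large, so the results describe growth rates and do not prescribe numerical sample sizes.

## 2. Problem Formulation

Let $N=\{1,\dots,n\}$. Let $\xi_t$ be the demand in period $t$, and let $S_t=\xi_1+\dots+\xi_t$, with $S_0=0$. The scenarios $j\in\Omega=\{1,\dots,m\}$ are independent copies of the demand sequence, and $D_{jt}$ is the cumulative demand of scenario $j$ through period $t$. Let $x_t$ be the setup variable, $y_t$ the production quantity, and $Y_t=y_1+\dots+y_t$. The deterministic equivalent studied by Liu and Küçükyavuz (2016) can be written as

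$$
\begin{aligned}
\min\quad & \mathbf f^\top\mathbf x+\mathbf c^\top\mathbf y+\frac1m\sum_{j\in\Omega}\sum_{t\in N}h_t(Y_t-D_{jt})^+\\
\text{s.t.}\quad & Y_t\ge D_{jt}(1-z_j),\qquad t\in N,\ j\in\Omega,\\
& \textstyle\sum_{j\in\Omega}z_j\le k,\\
& 0\le y_t\le M_tx_t,\qquad t\in N,\\
& \mathbf x\in\{0,1\}^n,\quad \mathbf z\in\{0,1\}^m,
\end{aligned}\tag{2}
$$

where $M_t=\max_j(D_{jn}-D_{j,t-1})$.

A *boundary* is any vector $Y\in(\mathbb R\cup\{+\infty\})^n$. In particular, each plan defines a boundary. Its *risk* is

$$\rho(Y)=\mathbb P(S_t>Y_t\text{ for some }t\in N),$$

and $\hat\rho(Y)$ is the fraction of scenarios in which this event occurs. Every feasible plan of (2) has $\hat\rho(Y)\le\epsilon$. Given $\epsilon\in(0,1)$ and $\eta\in(0,1]$, we want to conclude that $\rho(Y)\le(1+\eta)\epsilon$.

**Example 1.** Neither independence nor stationarity alone permits a sublinear sample size. Let $n\ge4$ and $\epsilon\le1/8$, and let $B_0,\dots,B_n$ be independent Bernoulli variables with mean $8\epsilon/n$. Consider the independent demands $\xi_t=2^tB_t$, or the stationary demands $\xi_t=1+B_t-B_{t-1}$.

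Suppose that $m\le n/(32\epsilon)$. By Markov's inequality, with probability at least $1/2$, at least $n/2$ periods have $B_t=0$ in every scenario. The feasible plan $Y_t=\max_jD_{jt}$ has a stockout whenever $B_0=0$ and $B_t=1$ in one of these periods. Its risk is at least $\frac34(1-e^{-4\epsilon})>2\epsilon$.

From now on the $\xi_t$ are i.i.d. real random variables, with no further assumption. We write

$$\nu=1+\lfloor\log_2n\rfloor,\qquad \Lambda=\ln\frac{e\nu}{\epsilon\eta}.$$

Thus $\Lambda$ depends on the horizon only through $\log\log n$. The letter $C$ denotes a positive absolute constant that may change between occurrences. Numbered constants are fixed.

## 3. Critical Periods

In this section we show that a few periods detect almost all stockouts of a given boundary. We first recall two classical estimates for random walks.

### 3.1 Existing Estimates

Let $a$ be a median of $\xi_1$, and define

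$$\psi(\sigma)=\mathbb E\min\{1,(\xi_1-a)^2/\sigma^2\}\quad(\sigma>0),\qquad \psi(0)=\mathbb P(\xi_1\ne a).$$

This function is continuous and nonincreasing, and it tends to zero. Let $b(\sigma)=a+\mathbb E[(\xi_1-a)\mathbf 1\{|\xi_1-a|\le\sigma\}]$. Truncating $\xi_t-a$ at $\sigma$ and applying Kolmogorov's maximal inequality gives

$$
\mathbb P\Big(\max_{i\le s}|S_i-i\,b(\sigma)|>\sigma\Big)\le s\psi(\sigma),\qquad \sigma\ge0. \tag{3}
$$

Esseen (1968) proves that $S_s$ lies in any given interval of length $\sigma>0$ with probability at most $C\big(s\,\mathbb E\min\{1,(\xi_1-\xi_2)^2/\sigma^2\}\big)^{-1/2}$. Since $\mathbb P(|\xi_1-\xi_2|\ge u)\ge\frac12\mathbb P(|\xi_1-a|\ge u)$ for all $u$, it follows that

$$
\mathbb P(x\le S_s\le x+2\sigma)\le \frac{C_0}{\sqrt{s\psi(\sigma)}},\qquad x\in\mathbb R,\ \sigma>0. \tag{4}
$$

Stockouts are rare, so we need a relative form of (4). We prove it in Appendix A by standard methods.

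**Lemma 1.** *If $\sigma>0$, $\psi(\sigma)>0$ and $L\ge1$, then for all $s\ge1$ and $x\in\mathbb R$,*

$$\mathbb P(x<S_s\le x+2\sigma)\le C\sqrt{\frac{L}{s\psi(\sigma)}}\;\mathbb P(S_s>x)+Ce^{-L}.$$

### 3.2 New Bounds on Brief Stockouts

Fix a boundary $Y$ with risk $\rho$. Extend the demands to an infinite i.i.d. sequence, and set $Y_t=+\infty$ for $t>n$. Let $Z=\{t:S_t>Y_t\}$ be the set of stockout periods. Let $\tau$ and $\tau'$ be its first and last elements, both infinite if $Z=\emptyset$. The *depth* of the stockout is $\Delta=\max_t(S_t-Y_t)$. For an interval $I$ of periods, let

$$w(I)=\mathbb P(\emptyset\ne Z\subseteq I).$$

Among $K$ disjoint intervals, one trivially has $w(I)\le\rho/K$. Our goal is to improve $K^{-1}$ to $K^{-3/2}$. We treat shallow and deep stockouts separately.

**Lemma 2.** *Let $\lambda>0$ and $L\ge1$, and let $\mathcal T$ be a set of powers of two in $[2,n]$. For each $T\in\mathcal T$, let $\sigma_T\ge0$ satisfy $\sigma_T=0$ or $T\psi(\sigma_T)\ge\lambda$. Then*

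$$\sum_{T\in\mathcal T}\mathbb P\big(\emptyset\ne Z\subseteq[T,4T),\ \Delta\le2\sigma_T\big)\le C_1\big(\rho\sqrt{L/\lambda}+\nu e^{-L}\big).$$

*Proof.* The term for $T$ vanishes if $\sigma_T=0$ or if $Y$ is infinite throughout $[T,4T)$. Otherwise, condition on all demands outside $(T/2,T]$, and let $W=S_T-S_{T/2}$. The conditioning determines whether $\tau>T/2$. It also determines a number $x$ such that $\max_{T\le t<4T}(S_t-Y_t)=W-x$.

The event in question implies $\tau>T/2$ and $x<W\le x+2\sigma_T$. Moreover, $\tau>T/2$ and $W>x$ together imply $T/2<\tau<4T$. Applying Lemma 1 to $W$ and averaging, we bound the term by

$$C\sqrt{L/\lambda}\;\mathbb P(T/2<\tau<4T)+Ce^{-L}.$$

Each period lies in at most three of the intervals $(T/2,4T)$, and $|\mathcal T|\le\nu$. ∎

A stockout that is both brief and deep typically requires an unusual movement of demand at just the right time. The next lemma bounds its probability by permuting the demands.

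**Lemma 3.** *Let $Q=\{p+1,\dots,p+\ell\}$, let $L\ge1$ be an integer, and suppose that $\ell\psi(\sigma)\le L$ and $v\ge2e^{-L}$. Any family of disjoint intervals $I\subseteq Q$ that satisfy*

$$\mathbb P(\emptyset\ne Z\subseteq I,\ \Delta>2\sigma)\ge v$$

*has at most $1+48L\sqrt{w(Q)/v}$ members.*

*Proof.* Write $b=b(\sigma)$ and $\psi=\psi(\sigma)$. For integers $u<u'$, call $[u,u']$ a *swing* if $|S_{u'}-S_u-(u'-u)b|>2\sigma$. By (3), a time interval of length $s$ contains a swing with probability at most $s\psi$.

Let $J$ be the largest number of swings in $[p,p+\ell]$ with disjoint interiors. Let $\theta$ be the first time at which $[0,\theta]$ contains a swing. Then $\mathbb P(\theta\le s)\le s\psi$, so $\mathbb Ee^{-\lambda\theta}\le\psi/\lambda$ for all $\lambda>0$. Restart the walk each time a swing is completed. The strong Markov property shows that $\mathbb P(J\ge8L)$ is at most the probability that $8L$ independent copies of $\theta$ have sum at most $\ell$. Taking $\lambda=8L/\ell$ gives

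$$
\mathbb P(J\ge8L)\le e^{\lambda\ell}(\psi/\lambda)^{8L}\le(e/8)^{8L}\le e^{-L}. \tag{5}
$$

Group the given intervals into consecutive pairs, leaving at most one over. For each pair, let $G$ be the smallest interval containing both members, and let $g=|G|$. The intervals $G$ are disjoint. Let $t^*$ minimize $Y_t-bt$ over $G$, and choose a member $I$ of the pair that does not contain $t^*$. Let $E=\{\emptyset\ne Z\subseteq I,\ \Delta>2\sigma\}$.

On $E$ we have $S_{t^*}\le Y_{t^*}$. Hence a period $u\in Z$ that attains $\Delta$ satisfies

$$(S_u-bu)-(S_{t^*}-bt^*)>2\sigma+(Y_u-bu)-(Y_{t^*}-bt^*)\ge2\sigma.$$

Thus $u$ and $t^*$ are the ends of a swing in $G$. In particular $v\le g\psi\le gL/\ell$, and therefore

$$
g\ge\ell e^{-2L}. \tag{6}
$$

First, consider the pairs for which $I$ lies to the right of $t^*$. Set

$$d=\max G-p,\qquad q=\max\{1,\lfloor d/g\rfloor-1\}\ge \frac d{3g}.$$

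For $t\in G$, let $F_t=\{\tau>p,\ \tau'=t\}$, and let $\pi_G=\sum_{t\in G}\mathbb P(F_t)$. We claim that

$$
\mathbb P(E)\le\frac{8L}{q}\,\pi_G+e^{-L}. \tag{7}
$$

This is clear if $q=1$. Otherwise, fix $t\in G$. The $q$ blocks $[t-ig,\,t-(i-1)g]$, $i=1,\dots,q$, lie in $[p,t]$. On $E\cap F_t$, the block $[t-g,t]$ contains the swing found above.

The event $F_t$ depends only on the values $S_u$ with $u\le p$ or $u\ge t$. It is therefore unchanged when we permute the demand sequences of the $q$ blocks. Such permutations preserve the distribution, so all blocks are equally likely to contain a swing on $F_t$. At most $\min\{J,q\}$ blocks do contain one. Hence

$$\mathbb P(E\cap F_t)\le\frac{8L}q\,\mathbb P(F_t)+\mathbb P(F_t\cap\{J\ge8L\}).$$

The events $F_t$ are disjoint, so summing over $t$ and using (5) proves (7).

Since $\mathbb P(E)\ge v\ge2e^{-L}$, inequality (7) gives $v\le48L(g/d)\pi_G$. Over the pairs under consideration, $\sum\pi_G\le w(Q)$. List these pairs from left to right. For $i\ge2$ we have $g_i\le d_i-d_{i-1}$, so $g_i/d_i\le\ln(d_i/d_{i-1})$. By (6), $d_1\ge\ell e^{-2L}$, and thus $\sum g_i/d_i\le1+2L\le3L$. By the Cauchy–Schwarz inequality, the number of these pairs is at most

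$$\sum_G\sqrt{48L(g/d)\pi_G/v}\le12L\sqrt{w(Q)/v}.$$

Next, consider the pairs for which $I$ lies to the left of $t^*$. Use $d=p+\ell+1-\min G$, the events $F_t=\{\tau=t,\ \tau'\le p+\ell\}$, and the blocks $[t+(i-1)g,\,t+ig]$. When $q>1$, these blocks lie in $[t,p+\ell]$, and $[t,t+g]$ contains a swing on $E\cap F_t$. The event $F_t$ depends only on the values $S_u$ with $u\le t$ or $u>p+\ell$. The same argument, with the pairs listed from right to left, gives the same bound.

There are thus at most $24L\sqrt{w(Q)/v}$ pairs. ∎

Lemma 3 bounds the number of deep intervals in terms of $w$ on a longer interval. This allows us to compare an extremal family with a coarser one.

**Proposition 1.** *For every integer $L\ge1$ and any disjoint intervals $I_1,\dots,I_K\subseteq N$,*

$$\min_i w(I_i)\le\max\big\{C\rho L^2\sqrt\nu\,K^{-3/2},\ 4\nu e^{-L}\big\}.$$

*Proof.* For $K\le n$, let $v_K$ be the largest value of $\min_iw(I_i)$ over families of $K$ disjoint intervals. The sequence $v_K$ is nonincreasing. If $v_K<4\nu e^{-L}$ for all $K$, we are done. Otherwise, among the indices with $v_K\ge4\nu e^{-L}$, choose $K$ to maximize $K^3v_K^2$. Write $v=v_K$, and fix a family that attains it. Then

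$$
v_i\le v\,(K/i)^{3/2},\qquad i\le K. \tag{8}
$$

It suffices to prove $K^3v^2\le C\nu L^4\rho^2$. Since $Kv\le\rho$, we may assume that $K\ge2\nu(1200L)^4$ and $K\ge2C_1$. Let $B\ge2$ be the largest power of two with $\nu B\le K/(1200L)^4$.

For each power of two $T\le n$, divide the periods in $[T,2T)$ into *cells*. If $T<B$, the cells are single periods. If $T\ge B$, they are $B$ intervals of equal size, and we let $\sigma_T$ be the least $\sigma\ge0$ with $(T/B)\psi(\sigma)\le L$. By continuity, $\sigma_T=0$ or $T\psi(\sigma_T)=BL$. There are at most $\nu B$ cells.

Discard each interval of the family that contains the last period of a cell. At most $\nu B$ are discarded. Every remaining interval $I$ lies in a single cell of some $[T,2T)$ with $T\ge B$. Call it *deep* if $\mathbb P(\emptyset\ne Z\subseteq I,\ \Delta>2\sigma_T)\ge v/2$.

The $i$-th largest value of $w(Q)$ over the cells $Q$ is at most $v_i$. By Lemma 3 and (8), the number of deep intervals is at most

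$$\nu B+48\sqrt2\,L\sum_{i\le\nu B}(K/i)^{3/4}\le\nu B+272\,LK^{3/4}(\nu B)^{1/4}\le\nu B+K/4.$$

Hence at least $K/2$ intervals are neither discarded nor deep. Each of them satisfies $\mathbb P(\emptyset\ne Z\subseteq I,\ \Delta\le2\sigma_T)\ge v/2$, and these events are disjoint. Lemma 2 with $\lambda=BL$ yields

$$Kv/4\le C_1\big(\rho/\sqrt B+v/4\big).$$

As $K\ge2C_1$, we obtain $Kv\le8C_1\rho/\sqrt B$. Therefore $K^3v^2\le64C_1^2\rho^2K/B\le C\nu L^4\rho^2$. ∎

We can now prove the structural result.

**Proposition 2.** *Let $Y$ be a boundary with risk $\rho>0$, and let $0<\delta\le1$. There is a set $A\subseteq N$ such that*

$$|A|\le\frac{C\nu}{\delta^2}\ln^4\frac{e\nu}{\rho\delta}\qquad\text{and}\qquad\mathbb P(S_t>Y_t\text{ for some }t\in A)\ge(1-\delta)\rho.$$

*Proof.* Start with $A=N$, and delete periods one at a time by setting their levels to $+\infty$. Deleting $t$ lowers the risk by exactly $w(\{t\})$, computed for the current boundary.

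When $K$ periods remain, apply Proposition 1 to the current boundary and these $K$ singletons, with $L_K=\lceil\ln(4\nu K^2/\rho)\rceil$. The current risk is at most $\rho$, so some deletion lowers it by at most $C\rho\sqrt\nu L_K^2K^{-3/2}$. We make that deletion, and stop when at most $K_0$ periods remain. The total loss is at most

$$C\rho\sqrt\nu\sum_{K>K_0}L_K^2K^{-3/2}\le C\rho L_{K_0}^2\sqrt{\nu/K_0}.$$

For $K_0=\lceil C_2\nu\delta^{-2}\ln^4(e\nu/(\rho\delta))\rceil$, this is at most $C\delta\rho(\ln C_2)^2/\sqrt{C_2}$. A sufficiently large $C_2$ makes it at most $\delta\rho$. ∎

## 4. A Sample Size Bound That Exploits the Critical Periods

The set $A$ in Proposition 2 depends on the plan, so we must account for all its possible choices. Naming each period exactly would cost another factor $\log n$. The following lemma, proved in Appendix B, avoids this.

**Lemma 4.** *For each $u\in(0,1]$ there is a family $\mathcal A$ of at most $C\nu/u^4$ events, including the empty event, with the following property. Every event $\{S_t>y\}$ with $t\in N$ contains a member of $\mathcal A$ whose probability is smaller by at most $u$. All members are determined by $\xi_1,\dots,\xi_n$.*

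We combine Proposition 2 and Lemma 4 by a one-sided version of chaining with brackets (see van der Vaart and Wellner, 1996).

**Proposition 3.** *Let the demands be i.i.d., let $\beta\in(0,1)$, and suppose that*

$$
m\ge\frac{C}{\epsilon\eta^2}\left(\Lambda^5\min\Big\{\frac\nu\eta,\sqrt{n\nu}\Big\}+\ln\frac1\beta\right). \tag{9}
$$

*With probability at least $1-\beta$, every boundary with $\hat\rho(Y)\le\epsilon$ has $\rho(Y)\le(1+\eta)\epsilon$. In particular, this holds for every feasible plan of (2).*

*Proof.* Let $R$ be the least integer with $2^{-R}\le\eta/4$. Consider a boundary with risk $\rho\ge\epsilon$, and let $V$ be its stockout event. For $i=1,\dots,R$, Proposition 2 with $\delta=2^{-i-1}$ gives a set $A_i$ of at most $\min\{n,\Gamma4^i\}$ periods, where $\Gamma=C\nu\Lambda^4$.

Take the family $\mathcal A$ of Lemma 4 for $u=\epsilon\eta/(16\Gamma4^R)$. It does not depend on $Y$, and $\ln|\mathcal A|\le C\Lambda$. Replace each event $\{S_t>Y_t\}$, $t\in A_i$, by its approximation in $\mathcal A$, and let $U_i$ be the union. Since $|A_i|u\le\epsilon\eta/16\le2^{-i-1}\rho$, we have

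$$U_i\subseteq V,\qquad\mathbb P(V\setminus U_i)\le2^{-i}\rho.$$

The events $E_i=U_i\setminus(U_1\cup\dots\cup U_{i-1})$ are disjoint subsets of $V$, and

$$
\mathbb P(E_i)\le2^{1-i}\rho,\qquad\sum_{i=1}^R\mathbb P(E_i)\ge(1-\eta/4)\rho. \tag{10}
$$

The event $E_i$ is specified by at most $n_i=\min\{2\Gamma4^i,Rn\}$ members of $\mathcal A$, where we pad the list for each level with empty events. As $Y$ varies, $E_i$ therefore ranges over a fixed family of at most $|\mathcal A|^{n_i}$ events.

By Chernoff's bound, the sample frequency of an event of probability $p$ falls below $p-\sqrt{2pH/m}$ with probability at most $e^{-H}$. Apply this to every possible $E_i$, with $H_i=n_i\ln|\mathcal A|+\ln(2^i/\beta)$. With probability at least $1-\beta$, no such deviation occurs. In that case (10) gives, for all $Y$ with $\rho\ge\epsilon$,

$$
\hat\rho(Y)\ge(1-\eta/4)\rho-2\sqrt{\rho/m}\,\sum_{i=1}^R\sqrt{2^{-i}H_i}. \tag{11}
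$$

The sequence $2^{-i}n_i$ is the minimum of an increasing and a decreasing geometric sequence. Its largest term is at most $\min\{2\Gamma2^R,\sqrt{2\Gamma Rn}\}$. Since $2^R<8/\eta$ and $R\le C\Lambda$, we obtain

$$\sum_{i=1}^R\sqrt{2^{-i}H_i}\le C\Big(\Lambda^5\min\{\nu/\eta,\sqrt{n\nu}\}+\ln(1/\beta)\Big)^{1/2}.$$

Under (9), the last term of (11) is at most $\eta\sqrt{\rho\epsilon}/4\le\eta\rho/4$. Thus $\hat\rho(Y)\ge(1-\eta/2)\rho(Y)$ whenever $\rho(Y)\ge\epsilon$. Consequently, $\hat\rho(Y)\le\epsilon$ implies $\rho(Y)\le\epsilon/(1-\eta/2)\le(1+\eta)\epsilon$. ∎

**Remark 1.** For fixed $\epsilon$, $\eta$ and $\beta$, formulation (2) needs only $(\log n)^{1+o(1)}$ scenario variables. The reformulation of Liu and Küçükyavuz (2016) then has $n(\log n)^{1+o(1)}$ constraints, compared with order $n^2$ under (1). To guarantee risk at most $\epsilon$, one solves (2) at level $\epsilon/(1+\eta)$. The sampled constraint is also not overly restrictive: by Chernoff's bound and (9), any fixed plan with risk at most $(1-\eta)\epsilon$ satisfies $\hat\rho(Y)\le\epsilon$ with probability at least $1-\beta$.

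**Remark 2.** Proposition 3 holds for all boundaries simultaneously. It therefore covers arbitrary costs, capacities and side constraints, as well as solutions found by heuristics. Shifting the boundary extends it to demands that equal an arbitrary deterministic forecast plus i.i.d. noise.

## 5. Tightness of the Bound

One might expect the third power of $1/\eta$ to come from protecting against plans that an optimizer would never select. We show that optimal plans require it too.

Consider the instance

$$
\mathbf f=\mathbf h=\mathbf 0,\qquad c_i=\sum_{t=i}^nt^{-3/2},\qquad\xi_t=(\mu+g_t)^+, \tag{12}
$$

where the $g_t$ are independent standard normal variables and $\mu$ is large enough that $mn\,\mathbb P(g_1\le-\mu)\le1/100$.

**Proposition 4.** *There is an absolute constant $C_3$ with the following property. Suppose that $\epsilon\le1/4$, $n\ge C_3\eta^{-4}$, and*

$$1\le m\le\frac{\nu}{C_3\,\epsilon\eta^3\Lambda^{5/2}}.$$

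*With probability at least $1/8$, every optimal plan of (2) for instance (12) has risk greater than $(1+\eta)\epsilon$.*

*Proof.* The objective is $\operatorname{cost}(Y)=\sum_tt^{-3/2}Y_t$. For any set of at least $m-k$ scenarios, the pointwise maximum of their cumulative demands, which we call their *envelope*, is a feasible plan. Indeed, its increment in period $t$ lies in $[0,M_t]$. Every optimal plan is thus the envelope of the scenarios that it satisfies.

Except with probability $1/100$, no sampled demand is truncated. Truncation can only increase the true risk. We may therefore subtract $\mu t$ from all cumulative quantities and work with $S_t=g_1+\dots+g_t$, losing $1/100$ in the final probability. Set

$$\alpha=13\eta,\qquad L=\lceil3\Lambda\rceil,\qquad\delta=\alpha^2L.$$

Note that $\nu e^{-L}\le\epsilon\eta^3$.

*Case 1: $\delta\le1/8$.* Let $Y^*$ minimize the cost over $\{Y\in\mathbb R^n:\rho(Y)\le\epsilon\}$. A minimizer exists, because this set is nonempty, closed and contained in $\mathbb R^n_+$. Let

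$$N'=\{t\in N:t\ge\sqrt n\},\qquad H=\sum_{t\in N}\frac1t,\qquad H'=\sum_{t\in N'}\frac1t.$$

Then $\nu/2\le H\le\nu$, and $H'\ge H/3$ when $C_3$ is large. We will show that the sample admits a plan that is too cheap to have risk at most $(1+\eta)\epsilon$.

First, we claim that

$$
\rho(Y)\le(1+\eta)\epsilon\quad\Longrightarrow\quad\operatorname{cost}(Y)\ge\operatorname{cost}(Y^*)-2\eta H. \tag{13}
$$

Let $\Phi$ be the normal distribution function, and choose $z\ge0$ with $1-\Phi(z)=(1+\eta)\epsilon$. The Gaussian isoperimetric inequality (Borell, 1975) states that the Euclidean $r$-neighborhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+r)$. Moving $(g_1,\dots,g_n)$ by a distance $r$ changes $S_t$ by at most $r\sqrt t$. Hence the boundary $(Y_t+2\eta\sqrt t)_t$ has risk at most

$$1-\Phi(z+2\eta)\le e^{-\eta}(1+\eta)\epsilon\le\epsilon.$$

Here we use that the normal hazard rate exceeds $1/2$ on $[0,\infty)$. This proves (13).

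Next, we show that paths below $Y^*$ rarely come close to it. Define $Z$, $\tau$ and $\Delta$ for $Y^*$. For $t\in N'$, let

$$A_t=\{Z=\emptyset,\ S_t>Y^*_t-\alpha\sqrt t\}.$$

Since $\delta t\ge1$, the integer $s=\lceil\delta t\rceil$ satisfies $s\le2\delta t\le t/4$. Adding $\alpha\sqrt t\,(1-|i-t|/s)^+$ to each $S_i$ maps $A_t$ into

$$E_t=\{t\in Z\subseteq(t-s,t+s),\ \Delta\le\alpha\sqrt t\}.$$

This operation translates $\mathbf g=(g_1,\dots,g_n)$ by a vector $\theta$ with $\|\theta\|^2\le2\alpha^2t/s\le2/L$. In particular, $\mathbb P(\theta^\top\mathbf g>2)\le e^{-L}$. Comparing Gaussian densities gives

$$
\mathbb P(E_t)\ge\mathbb E\big[\mathbf 1_{A_t}e^{-\theta^\top\mathbf g-\|\theta\|^2/2}\big]\ge e^{-3}\big(\mathbb P(A_t)-e^{-L}\big). \tag{14}
$$

On $E_t$ we have $\tau>3t/4$ and $\tau\le t<\tau+3\delta\tau$. Hence, whenever some $E_t$ occurs,

$$\sum_{t\in N'}\frac{\mathbf 1_{E_t}}t\le\frac{3\delta\tau+1}\tau\le5\delta.$$

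Also, let $T$ be the power of two with $T\le\tau<2T$. Then $E_t$ implies $T>3\sqrt n/8$, $Z\subseteq[T,4T)$ and $\Delta\le2\sigma_T$, where $\sigma_T=\alpha\sqrt T\ge1$. For such $T$ we have $T\psi(\sigma_T)\ge\psi(1)/\alpha^2$. Lemma 2 now gives

$$\mathbb P\Big(\bigcup_{t\in N'}E_t\Big)\le C\big(\epsilon\alpha\sqrt L+\nu e^{-L}\big).$$

Together with (14), these estimates yield

$$
\sum_{t\in N'}\frac{\mathbb P(A_t)}t\le C\delta\big(\epsilon\alpha\sqrt L+\nu e^{-L}\big)+\nu e^{-L}\le C\epsilon\eta^3\Lambda^{3/2}. \tag{15}
$$

Finally, call $t\in N'$ *touched* if $A_t$ occurs in some scenario. For large $C_3$, inequality (15) shows that the sum of $1/t$ over touched periods has expectation at most $H'/32$. It therefore exceeds $H'/2$ with probability at most $1/16$.

Greenberg and Mohri (2014) show that a binomial variable with $m$ trials and success probability greater than $1/m$ is at least its mean with probability greater than $1/4$. Applied to the number of satisfied scenarios, this shows that $Y^*$ violates at most $k$ scenarios with probability at least $1/4$. The case $m=1$ is immediate.

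Thus, with probability at least $1/4-1/16-1/100>1/8$, the envelope of the scenarios satisfied by $Y^*$ is feasible, and the sum of $1/t$ over untouched periods of $N'$ is at least $H'/2$. This envelope is at most $Y^*_t$ in every period, and at most $Y_t^*-\alpha\sqrt t$ in those untouched periods. Its cost is at most

$$\operatorname{cost}(Y^*)-\alpha H'/2<\operatorname{cost}(Y^*)-2\eta H.$$

By (13), every optimal plan has risk greater than $(1+\eta)\epsilon$.

*Case 2: $\delta>1/8$.* Now $\eta^{-3}\le C\Lambda^{3/2}$. Let $B=\lceil(16\nu/\epsilon)^2\rceil$, and consider the $r$ periods $1,B,B^2,\dots$ that lie in $N$. Then $\nu/(C\Lambda)\le r\le\nu$, so $m\le r/(16\epsilon)$ for large $C_3$.

At these periods, the variables $S_t/\sqrt t$ form a Gaussian Markov chain with successive correlations $B^{-1/2}$. Its relative entropy with respect to $r$ independent standard normals is $-\frac{r-1}2\ln(1-1/B)\le r/B$. By Pinsker's inequality, the total variation distance is at most $\epsilon$ for one path, and at most $1/100$ for the whole sample.

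With independent coordinates, a new vector exceeds the coordinatewise maximum of the sample somewhere with probability $1-e^{-X/m}$. Here $X$ is a function of the sample, distributed as a sum of $r$ independent standard exponentials. Cantelli's inequality gives $\mathbb P(X\ge r/2)\ge1/5$.

Hence, with probability at least $1/5-2/100>1/8$, the envelope of all scenarios has risk at least $1-e^{-8\epsilon}-\epsilon>2\epsilon$. Every optimal plan lies below this envelope, so its risk is at least as large. ∎

**Remark 3.** Fix $\beta<1/8$. For $\epsilon\le1/4$ and $n\ge C_3\eta^{-4}$, Propositions 3 and 4 show that the worst-case number of scenarios required by (2) under i.i.d. demands is

$$\frac{\log n}{\epsilon\eta^3},$$

up to fixed powers of $\Lambda$. We do not determine the best power of $\Lambda$, or claim that (9) is tight for shorter horizons. The lower bound concerns formulation (2), and does not apply to methods that pool the observations from different periods.

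## Appendix A. A relative concentration estimate

We use the reduction to fair coins due to Kolmogorov and Rogozin, the antichain idea of Erdős (1945), and the argument behind the level-1 inequality (see O'Donnell, 2014).

*Proof of Lemma 1.* Write $\psi=\psi(\sigma)$. Let $s_0=\lceil9C_0^2/\psi\rceil\le C/\psi$ and $r=\lfloor s/s_0\rfloor$. If $r<32L$, then $s\psi\le CL$ and the claim is trivial. Assume that $r\ge32L$, and split the demands into $r$ groups of size $s_0$ and a remainder.

Let $q$ be the quantile function of $S_{s_0}$. By (4), $S_{s_0}$ lies in any given interval of length $2\sigma$ with probability at most $1/3$. Hence $q(3/4)-q(1/4)>2\sigma$.

Generate each group sum by drawing $U$ uniformly from $(0,1/2)$ and tossing a fair coin. The sum is $q(U)$ if the coin shows $0$, and $q(1-U)$ if it shows $1$. Call the group *good* if $U\le1/4$. By Hoeffding's inequality, the number $r'$ of good groups is at least $r/4\ge8L$, except with probability $e^{-L}$. Suppose that this holds, and condition on everything except the good coins $\omega\in\{0,1\}^{r'}$.

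The set $E=\{\omega:S_s>x\}$ is increasing. If $\omega$ belongs to $F=\{\omega:x<S_s\le x+2\sigma\}$, then changing any of its ones to zero takes it out of $E$. Let $|\omega|$ denote the number of ones. Exactly $\sum_{\omega\in E}(2|\omega|-r')$ edges of the cube leave $E$, so this number is at least $\sum_{\omega\in F}|\omega|$.

Hoeffding's inequality gives $\mathbb P(|\omega|<r'/4)\le e^{-L}$ and $\mathbb P(2|\omega|-r'>\sqrt{2r'L})\le e^{-L}$. Therefore

$$\frac{r'}4\big(\mathbb P(F)-e^{-L}\big)\le\mathbb E\big[\mathbf 1_E\,(2|\omega|-r')\big]\le\sqrt{2r'L}\;\mathbb P(E)+r'e^{-L}.$$

Divide by $r'/4$, use $r'\ge s\psi/C$, and remove the conditioning. ∎

## Appendix B. Inner approximations of single-period stockouts

*Proof of Lemma 4.* Let $\alpha=u/(C_0+2)$. Partition $N$ from left to right into intervals $\{p,\dots,p+s\}$ with $s=\min\{\lfloor\alpha^3p\rfloor,n-p\}$. Successive starting points grow by a factor greater than $1+\alpha^3$, so there are at most $C\nu/\alpha^3$ intervals.

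For one such interval, let $\sigma\ge0$ be least with $p\psi(\sigma)\le\alpha^{-2}$, let $b=b(\sigma)$, and define

$$F=\{|S_{p+i}-S_p-ib|\le\sigma\text{ for all }0\le i\le s\}.$$

By (3), $\mathbb P(F^c)\le\alpha$. Let $q$ be the quantile function of $S_p$. Put into $\mathcal A$ the events $F\cap\{S_p\ge q(j\alpha)\}$ for all integers $j$ with $0<j\alpha<1$. Over all intervals, and with the empty event, this gives at most $C\nu/u^4$ events.

Given $t=p+i$ in the interval and $y\in\mathbb R$, let $x=y-ib+\sigma$. Then

$$F\cap\{S_p>x\}\subseteq\{S_t>y\}\subseteq F^c\cup\{S_p>x-2\sigma\}.$$

We have $\mathbb P(x-2\sigma<S_p\le x)\le C_0\alpha$. This is trivial if $\sigma=0$. Otherwise $p\psi(\sigma)=\alpha^{-2}$, and it follows from (4).

Finally, replace $\{S_p>x\}$ by $\{S_p\ge q(j\alpha)\}$ for the least $j$ with $q(j\alpha)>x$, or by the empty event if there is no such $j$. This loses probability at most $\alpha$. The resulting member of $\mathcal A$ lies in $\{S_t>y\}$, and the total loss is at most $(C_0+2)\alpha=u$. ∎
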